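# Elementary risk bounds for a Fourier estimator of the ruin probability in a pure-jump Lévy risk model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the three theorems of Zhang and Yang (2013) on their Fourier cut-off estimator of the ruin probability. We assume positive safety loading, a finite third moment of the Lévy measure and a sufficiently long observation horizon $T$. The main point is that the stochastic error has a bound that does not depend on the cut-off. Both oracle inequalities then follow from the triangle inequality, with smaller leading constants and no concentration inequality. Under a Sobolev condition on the Lévy tail and the original conditions on the cut-off and the sampling interval, the same argument improves the rate for the ruin probability at a fixed initial surplus to $T^{-1/2}$.

*Keywords:* Ruin probability, Fourier transform, Risk bound, Cut-off selection, Oracle inequality.

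## 1. Introduction

Consider an insurer with initial surplus $u\ge0$ and premium rate $c>0$, whose surplus at time $t$ is
$$U_t=u+ct-X_t .$$
The claims process $X$ is a subordinator without drift:
$$\mathbb E e^{i\omega X_t}=\exp\Big(t\int_{(0,\infty)}(e^{i\omega x}-1)\,\nu(dx)\Big),\qquad \nu\neq0 .$$
Put $\mu_k=\int x^k\nu(dx)$. The quantity to be estimated is the ruin probability $\psi(u)=\mathbb P(\inf_{t\ge0}U_t<0)$. The following condition is in force throughout.

**Assumption S.** $\delta:=c-\mu_1>0$.

Nonparametric estimation of $\psi$ from a sample of claims has a long history; see Frees (1986) and Pitts (1994). Zhang and Yang (2013), referred to below as ZY, use only $n$ increments of $X$ over intervals of length $\Delta$. They build an estimator by Fourier inversion with a cut-off $m$ and prove three theorems about it. Theorem 1 is a risk bound for the ruin probability. Theorems 2 and 3 are oracle inequalities for a penalized choice of $m$, with a theoretical and an empirical penalty respectively. Their proofs rest on a five-term error decomposition and the Marcinkiewicz–Zygmund inequality and, following Comte and Genon-Catalot (2009), on truncation and Talagrand's inequality. We know of no other proofs of these statements.

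Later work has treated other estimators and sampling schemes. Zhang and Yang (2014) consider low-frequency data, and Shimizu and Zhang (2019) obtain asymptotically normal estimators from Laguerre expansions. Den Boer and Mandjes (2017) prove an error bound $O(n^{-1/2}\log(n+1))$ for Laplace inversion estimators and apply it to the M/G/1 workload. The closest work to ours is Dussap (2022). For the compound Poisson model, he shows that a Laguerre estimator with coefficients computed by Plancherel's theorem attains parametric rates without a bias–variance compromise. The idea that no such compromise is needed in ruin problems should be credited to that paper.

Here we show that the estimator of ZY has the same feature, and that it removes the difficulty from their proofs. The empirical quantity being inverted is the Fourier transform of a sum of indicator functions. Parseval's identity therefore bounds its integrated variance over *all* frequencies by $C/(n\Delta)$, where ZY use $Cm/(n\Delta)$. A single random variable then controls all cut-offs at once, and selection becomes a deterministic matter. We prove all three theorems in this way, assuming $\mu_3<\infty$ in place of $\mu_4<\infty$ (Theorems 1 and 2) and $\mu_8<\infty$ (Theorem 3). No result of ZY is used. The printed form of their Theorem 1 needs three small repairs, which are explained in Remarks 1 and 2.

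Section 2 recalls the estimator. Section 3 contains the risk bounds, Section 4 the oracle inequalities, and Section 5 some concluding comments.

## 2. The estimator

Write $\phi_v(\omega)=\int e^{i\omega x}v(x)\,dx$ for the Fourier transform and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb R)$. Parseval's identity reads $\|v\|^2=\frac1{2\pi}\|\phi_v\|^2$. Let
$$g(x)=\nu(x,\infty)\mathbf 1_{\{x>0\}},\qquad A(\omega)=\phi_g(\omega)=\int\frac{e^{i\omega x}-1}{i\omega}\,\nu(dx),\qquad \rho=\frac{\mu_1}{c}.$$
Since $\int g=\mu_1$, we have $|A|\le\mu_1$ and $|c-A|\ge\delta$. The Pollaczek–Khinchine formula (Huzak et al., 2004) states that, under Assumption S,
$$\psi(u)=\rho-(1-\rho)\int_0^u\chi(x)\,dx,\qquad \chi=\sum_{j\ge1}(g/c)^{*j}. \tag{2.1}$$
Summing geometric series gives $\int\chi=\rho/(1-\rho)$ and
$$\phi_\chi=F:=\frac{A}{c-A}.$$

The data are $Z_k=X_{k\Delta}-X_{(k-1)\Delta}\ge0$, $k=1,\dots,n$, and $T=n\Delta$ is the horizon. Set
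$$\hat\mu=\frac1T\sum_{k=1}^nZ_k,\qquad \hat\rho=\frac{\hat\mu}{c},\qquad \hat A(\omega)=\frac1T\sum_{k=1}^n\frac{e^{i\omega Z_k}-1}{i\omega},\qquad \hat F=\frac{\hat A}{c-\hat A}\,\mathbf 1_{\{|c-\hat A|\ge T^{-1/2}\}} .$$
For $m>0$ let $I_m=[-m\pi,m\pi]$, and define $\chi_m,\hat\chi_m\in L_2$ by
$$\phi_{\chi_m}=F\mathbf 1_{I_m},\qquad \phi_{\hat\chi_m}=\hat F\mathbf 1_{I_m}.$$
The estimator of ZY is
$$\hat\psi_m(u)=\hat\rho-(1-\hat\rho)\int_0^u\hat\chi_m(x)\,dx. \tag{2.2}$$

Our starting point is the representation
$$\hat A=\phi_{\hat g},\qquad \hat g=\frac1T\sum_{k=1}^n\mathbf 1_{[0,Z_k)}. \tag{2.3}$$
In particular, $|\hat A(\omega)|\le\int\hat g=\hat\mu$ for every $\omega$. We write $\bar g=\mathbb E\hat g$ and $\bar A=\mathbb E\hat A=\phi_{\bar g}$.

## 3. Risk bounds

We need one moment condition.

**Assumption H(3).** $\mu_3<\infty$.

Because $\mu_1<\infty$, this implies $\mu_2<\infty$, and it follows from either $\mu_4<\infty$ or $\mu_8<\infty$. From now on we also suppose that
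$$T\ge\max(1,\,4/\delta^2). \tag{3.1}$$
Unless stated otherwise, $C$ denotes a constant depending only on $c,\mu_1,\mu_2,\mu_3$.

The first lemma holds for every sample. It takes the place of the moment bounds for thresholded reciprocals, in the style of Neumann (1997), that are used in ZY. Define
$$K=\frac{2c}{\delta^2}\Big(1+\sqrt T\,|\hat\mu-\mu_1|\Big).$$

**Lemma 1.** *Under Assumption S and (3.1), $|\hat F(\omega)-F(\omega)|\le K|\hat A(\omega)-A(\omega)|$ for all $\omega$.*

*Proof.* Suppose that $|c-\hat A|\ge T^{-1/2}$. Since $|\hat A|\le\hat\mu$,
$$\delta\le c-\hat\mu+|\hat\mu-\mu_1|\le|c-\hat A|\Big(1+\sqrt T\,|\hat\mu-\mu_1|\Big).$$
Together with $|c-A|\ge\delta$, this gives
$$|\hat F-F|=\frac{c\,|\hat A-A|}{|c-\hat A|\,|c-A|}\le K|\hat A-A|.$$
Otherwise $\hat F=0$ and $|\hat A-A|\ge\delta-T^{-1/2}\ge\delta/2$, so that $|\hat F-F|=|F|\le c/\delta\le K|\hat A-A|$. □

The second lemma contains the variance calculation.

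**Lemma 2.** *Under Assumptions S and H(3) and (3.1),*
$$\mathbb E(\hat\mu-\mu_1)^2=\frac{\mu_2}{T},\qquad \mathbb EK^2\le C,\qquad \mathbb E\big[K^2\|\hat g-\bar g\|^2\big]\le\frac CT .$$

*Proof.* Put $Y_k=Z_k-\Delta\mu_1$ and $W_k=\mathbf 1_{[0,Z_k)}-\Delta\bar g$. The pairs $(Y_k,W_k)$ are i.i.d. and centered, and
$$\hat\mu-\mu_1=\frac1T\sum_kY_k,\qquad \hat g-\bar g=\frac1T\sum_kW_k.$$
The first three cumulants of $Z_1$ are $\Delta\mu_1,\Delta\mu_2,\Delta\mu_3$. Thus $\mathbb EY_1^2=\Delta\mu_2$ and $\mathbb EY_1^3=\Delta\mu_3$, and the first two assertions follow.

Since $|W_1|\le1$,
$$\|W_1\|^2\le\int|W_1|\le Z_1+\Delta\mu_1=Y_1+2\Delta\mu_1 .$$
Hence
$$\mathbb E\|W_1\|^2\le2\Delta\mu_1,\qquad \mathbb E\big[Y_1^2\|W_1\|^2\big]\le\Delta\mu_3+2\Delta^2\mu_1\mu_2 .$$
The first of these bounds gives $\mathbb E\|\hat g-\bar g\|^2\le2\mu_1/T$.

Next, $\mathbb E[Y_iY_j\langle W_k,W_l\rangle]$ vanishes if some index occurs exactly once. Also $\|\mathbb E[Y_1W_1]\|^2\le\mathbb EY_1^2\,\mathbb E\|W_1\|^2$ by the Cauchy–Schwarz inequality. Therefore
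$$\begin{aligned}
T^4\,\mathbb E\big[(\hat\mu-\mu_1)^2\|\hat g-\bar g\|^2\big]
&\le n\,\mathbb E\big[Y_1^2\|W_1\|^2\big]+3n(n-1)\,\mathbb EY_1^2\,\mathbb E\|W_1\|^2\\
&\le\mu_3T+6\mu_1\mu_2T^2 .
\end{aligned}$$
As $K^2\le8c^2\delta^{-4}\big(1+T(\hat\mu-\mu_1)^2\big)$ and $T\ge1$, the third assertion follows. □

The two lemmas bound the stochastic error of $\hat\chi_m$ uniformly in $m$. The only other contribution is the discretization term
$$B_m=\int_{I_m}|\bar A(\omega)-A(\omega)|^2\,d\omega,$$
which also appears in ZY.

**Proposition 1.** *Under Assumptions S and H(3) and (3.1), for every $m>0$,*
$$\mathbb E\|\hat\chi_m-\chi_m\|^2\le C\Big(\frac1T+B_m\Big).$$

*Proof.* By Lemma 1, (2.3) and Parseval's identity,
$$\|\hat\chi_m-\chi_m\|^2\le\frac{K^2}{2\pi}\int_{I_m}|\hat A-A|^2\,d\omega\le2K^2\|\hat g-\bar g\|^2+\frac{K^2}{\pi}B_m .$$
Take expectations and apply Lemma 2. □

To obtain a rate for $\hat\psi_m$ we add a smoothness condition.

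**Assumption V.** For some $a,L>0$, $\ \int(1+\omega^2)^a|A(\omega)|^2\,d\omega\le L$.

**Remark 1.** ZY include $A\in L_1$ in this assumption. We omit it, because it never holds when $\nu\ne0$. Indeed, if $A\in L_1$, then $g$ agrees almost everywhere with a continuous function. This is impossible, since $g$ vanishes on $(-\infty,0)$ and is bounded below by a positive constant on some interval $(0,x_0)$.

If Assumption V held with $a>1/2$, the Cauchy–Schwarz inequality would give $A\in L_1$. So *Assumption V forces $a\le1/2$*. It does hold for every $a<1/2$ in the compound Poisson and Lévy–Gamma models, where $|A(\omega)|=O(\log|\omega|/|\omega|)$ as $|\omega|\to\infty$.

**Theorem 1.** *Suppose that Assumptions S, H(3) and V and (3.1) hold. Then for all $m>0$ and $u\ge0$,*
$$\mathbb E|\hat\psi_m(u)-\psi(u)|\le C\Big(\sqrt{\frac{1+u}{T}}+\Delta+m^{-a-1/2}\Big), \tag{3.2}$$
*where $C$ may also depend on $a$ and $L$. If moreover $m\Delta\le1$ and $m\ge\kappa T^{1/(2a+1)}$ for some $\kappa>0$, then, with $C$ depending on $\kappa$ as well,*
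$$\mathbb E|\hat\psi_m(u)-\psi(u)|\le C\sqrt{\frac{1+u}{T}} . \tag{3.3}$$

*Proof.* Let $J=\int_0^u(\hat\chi_m-\chi)\,dx$. By (2.1) and (2.2),
$$\hat\psi_m(u)-\psi(u)=(\hat\rho-\rho)\Big(1+\int_0^u\chi\,dx\Big)-(1-\hat\rho)J .$$
Here $0\le1+\int_0^u\chi\le c/\delta$. Lemma 2 gives $\mathbb E(\hat\rho-\rho)^2\le C/T$ and $\mathbb E(1-\hat\rho)^2\le C$. So, by the Cauchy–Schwarz inequality,
$$\mathbb E|\hat\psi_m(u)-\psi(u)|\le CT^{-1/2}+C(\mathbb EJ^2)^{1/2}. \tag{3.4}$$

The number $z=i\omega\Delta A(\omega)=\Delta\int(e^{i\omega x}-1)\,\nu(dx)$ has nonpositive real part, so $|e^z-1-z|\le|z|^2/2$. Since $\bar A=(e^z-1)/(i\omega\Delta)$, we obtain
$$|\bar A-A|\le\tfrac12\Delta|\omega|\,|A|^2 . \tag{3.5}$$

Let $q$ be the Fourier transform of $\mathbf 1_{[0,u]}$. Then $\|q\|^2=2\pi u$ and $|q(\omega)|\le2/|\omega|$. As $|F|\le|A|/\delta$, Assumption V implies $\chi\in L_2$. Parseval's identity and Lemma 1 now give
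$$|J|\le\frac K{2\pi}\int|q|\,|\hat A-\bar A|\,d\omega+\frac K{2\pi}\int|q|\,|\bar A-A|\,d\omega+\frac1{\pi\delta}\int_{|\omega|>m\pi}\frac{|A|}{|\omega|}\,d\omega .$$
The first term is at most $K\sqrt u\,\|\hat g-\bar g\|$ by the Cauchy–Schwarz inequality. The second is at most $K\Delta L/(2\pi)$ by (3.5). The third is at most
$$\frac{\sqrt L}{\pi\delta}\Big(\int_{|\omega|>m\pi}|\omega|^{-2a-2}\,d\omega\Big)^{1/2}\le Cm^{-a-1/2}.$$
Lemma 2 therefore yields $\mathbb EJ^2\le C(u/T+\Delta^2+m^{-2a-1})$, and (3.2) follows from (3.4).

Under the additional conditions, $m^{-a-1/2}\le CT^{-1/2}$ and
$$\Delta\le1/m\le CT^{-1/(2a+1)}\le CT^{-1/2},$$
because $a\le1/2$ by Remark 1. This proves (3.3). □

**Remark 2.** Theorem 1 of ZY assumes $T\to\infty$, $m\Delta\to0$ and $m=O(T^{1/(2a+1)})$, and asserts the bound
$$C\sqrt u\,T^{-a/(2a+1)}. \tag{3.6}$$
The condition on $m$ has to be read as an exact order, as it is in their proof, since a bounded cut-off leaves a bias. Also, (3.6) fails at $u=0$, where the error is $\hat\rho-\rho$. What their argument gives is (3.6) plus $CT^{-1/2}$.

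Inequality (3.3) implies this corrected bound for all $u\ge0$. It implies (3.6) itself uniformly in $u\ge T^{-1/(2a+1)}$, and hence for every fixed $u>0$ once $n$ is large. The rate is $T^{-1/2}$, whereas the exponent $a/(2a+1)$ in (3.6) is at most $1/4$.

## 4. Cut-off selection

Let $m_n\ge1$ be an integer and $\mathcal M=\{1,\dots,m_n\}$. The contrast of ZY takes the value $-\|\hat\chi_m\|^2$ at $\hat\chi_m$, so their selection rules have the form
$$\tilde m\in\arg\min_{m\in\mathcal M}\big\{-\|\hat\chi_m\|^2+p(m)\big\}. \tag{4.1}$$
If $\chi\notin L_2$, both sides of the oracle inequalities below are infinite. We may therefore assume $\chi\in L_2$.

The next lemma is deterministic. Its proof compares each estimator with the one having the largest cut-off. Comparing estimators with each other is a familiar device in adaptive estimation; see Goldenshluger and Lepski (2011).

**Lemma 3.** *Let $p\ge0$ be any function on $\mathcal M$, possibly depending on the data, and let $D=\|\hat\chi_{m_n}-\chi_{m_n}\|$. If $\tilde m$ satisfies (4.1), then for every $m\in\mathcal M$,*
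$$\|\hat\chi_{\tilde m}-\chi\|^2\le2\|\chi_m-\chi\|^2+2p(m)+9D^2 .$$

*Proof.* For $l\in\mathcal M$ put $b(l)=\|\chi_{m_n}-\chi_l\|$ and $\hat b(l)=\|\hat\chi_{m_n}-\hat\chi_l\|$. Restricting a Fourier transform to $I_l$ or to $I_{m_n}\setminus I_l$ does not increase its norm. Hence
$$\|\hat\chi_l-\chi_l\|\le D,\qquad|\hat b(l)-b(l)|\le D. \tag{4.2}$$
Since $\hat b(l)^2=\|\hat\chi_{m_n}\|^2-\|\hat\chi_l\|^2$ and $p(\tilde m)\ge0$, (4.1) gives $\hat b(\tilde m)^2\le\hat b(m)^2+p(m)$. By (4.2) and the triangle inequality in $\mathbb R^2$,
$$b(\tilde m)\le D+\sqrt{(b(m)+D)^2+p(m)}\le2D+\sqrt{b(m)^2+p(m)} .$$
Thus $b(\tilde m)^2\le8D^2+2b(m)^2+2p(m)$. Splitting the frequencies into $I_{\tilde m}$, $I_{m_n}\setminus I_{\tilde m}$ and the complement of $I_{m_n}$, we get
$$\begin{aligned}
\|\hat\chi_{\tilde m}-\chi\|^2&=\|\hat\chi_{\tilde m}-\chi_{\tilde m}\|^2+b(\tilde m)^2+\|\chi_{m_n}-\chi\|^2\\
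&\le9D^2+2p(m)+2\big(b(m)^2+\|\chi_{m_n}-\chi\|^2\big).
\end{aligned}$$
The last bracket equals $\|\chi_m-\chi\|^2$. □

Let $\hat m$ be given by (4.1) with the theoretical penalty of ZY,
$$pen(m)=\frac{96c^2\,\mathbb E(Z_1^2/\Delta)}{\delta^4}\,\frac mT .$$

**Theorem 2.** *Under Assumptions S and H(3) and (3.1),*
$$\mathbb E\|\hat\chi_{\hat m}-\chi\|^2\le\min_{m\in\mathcal M}\big(2\|\chi_m-\chi\|^2+2\,pen(m)\big)+\frac CT+CB_{m_n}.$$

*Proof.* Take expectations in Lemma 3 and bound $\mathbb ED^2$ by Proposition 1. □

The empirical penalty of ZY involves a threshold $\epsilon_n>0$ and is defined by
$$pen^*(m)=\begin{cases}\dfrac{96c^2\,T^{-1}\sum_{k=1}^nZ_k^2}{(c-\hat\mu)^4}\,\dfrac mT,&|c-\hat\mu|\ge\epsilon_n,\\[3mm] \dfrac mT,&|c-\hat\mu|<\epsilon_n.\end{cases}$$
Let $\hat m^*$ be given by (4.1) with $p=pen^*$.

**Theorem 3.** *Suppose that Assumptions S and H(3) and (3.1) hold, and that $\epsilon_n\le0.9\,\delta$. Then*
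$$\mathbb E\|\hat\chi_{\hat m^*}-\chi\|^2\le\min_{m\in\mathcal M}\big(2\|\chi_m-\chi\|^2+4\,pen(m)\big)+\frac CT+CB_{m_n},$$
*where $C$ may also depend on $\|\chi\|$.*

*Proof.* Let $G=\{|\hat\mu-\mu_1|\le\delta/10\}$. By Chebyshev's inequality, $\mathbb P(G^c)\le100\mu_2/(\delta^2T)$. On $G$ we have $c-\hat\mu\ge0.9\,\delta\ge\epsilon_n$. Since $T^{-1}\sum_kZ_k^2$ has mean $\mathbb E(Z_1^2/\Delta)$, it follows that
$$\mathbb E[pen^*(m)\mathbf 1_G]\le0.9^{-4}\,pen(m)\le2\,pen(m).$$
On $G$ we apply Lemma 3. On $G^c$ we use
$$\|\hat\chi_{\hat m^*}-\chi\|^2=\|\hat\chi_{\hat m^*}-\chi_{\hat m^*}\|^2+\|\chi_{\hat m^*}-\chi\|^2\le D^2+\|\chi\|^2,$$
which follows from (4.2). Hence, for every $m\in\mathcal M$,
$$\mathbb E\|\hat\chi_{\hat m^*}-\chi\|^2\le2\|\chi_m-\chi\|^2+4\,pen(m)+9\,\mathbb ED^2+\|\chi\|^2\,\mathbb P(G^c).$$
Proposition 1 completes the proof. □

**Remark 3.** Theorems 2 and 3 of ZY have the same remainder terms. Their leading constants are $(3,4)$ and $(3,4.05)$, where ours are $(2,2)$ and $(2,4)$. Their restriction $m_n\le T$ is not needed here.

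In their setting $T\to\infty$ and $\epsilon_n\to0$, so (3.1) and $\epsilon_n\le0.9\,\delta$ exclude only finitely many $n$. For each excluded $n$ the risks are finite, because $|\hat F|\le1+c\sqrt T$. Enlarging $C$ therefore extends both oracle inequalities to all $n$, with $C$ independent of $n$. The same applies to (3.6) at a fixed $u>0$.

## 5. Conclusions

The three theorems of ZY follow from a pathwise Lipschitz bound (Lemma 1), a moment calculation for sums of indicator functions (Lemma 2) and the triangle inequality (Lemma 3). Lemma 3 holds for every nonnegative penalty, so the constant 96 plays no role in the argument. The estimator and the selection rules are unchanged, and we have therefore not repeated the simulations of ZY.

The proof uses the nonnegativity of the increments, through (2.3). It does not directly cover a surplus process with a Brownian component.
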